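\documentclass[twocolumn,preprintnumbers,amsmath,amssymb]{revtex4}

\usepackage{bm}
\usepackage{amsmath}

\newcommand{\tr}{{\rm tr}}
\newcommand{\kT}{k_{\rm B}T}
\newcommand{\Wm}{W^{\rm M}_{\rm meas}}
\newcommand{\We}{W^{\rm M}_{\rm eras}}
\newcommand{\artanh}{\,{\rm artanh}\,}

\begin{document}

\title{Minimal Energy Cost of Kinetic Measurement and Information Erasure in Markovian Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\pacs{05.70.Ln, 05.30.-d, 03.67.-a}

\begin{abstract}
We call a measurement kinetic if the measured system changes the transition rates of a memory, by at most a factor $\kappa$, but none of its energies. For a classical system and any finite Markovian memory, classical or quantum, driven at any speed, we prove that kinetic measurement and erasure cost at least $[(\sqrt\kappa+1)/(\sqrt\kappa-1)]^2$ times the Sagawa--Ueda bound $\kT I$. For any finite outcome statistics, this cost is attainable up to terms logarithmic in the mutual information $I$ and in the tolerated error. For a two-state system we obtain the infimum of the work in closed form. It diverges as the error probability tends to zero.
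\end{abstract}

\maketitle

How much work a memory needs in order to acquire and discard information is a basic question of thermodynamics~\cite{Brillouin,Landauer,Bennett}. Sagawa and Ueda~\cite{SU} showed that an asymmetric memory can shift work between measurement and erasure, while the sum obeys
\begin{equation}
\Wm+\We\geq \kT I,
\label{SU}
\end{equation}
where $I$ is the mutual information gained. Corrections are known for quantum measurements~\cite{ANR,Minagawa}, finite baths~\cite{RW}, and finite durations~\cite{NS}. They disappear for a classical system that is measured slowly with a large bath. The reversible protocol of Ref.~\cite{SU}, however, lets the measured system reshape the potential wells of the memory. A receptor that catalyzes a readout reaction changes only the barriers between the wells. Such a measurement can still be reversible if the catalyst is perfectly selective~\cite{OGtW}.

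In this Letter, we determine how far inequality~(\ref{SU}) improves when the selectivity is finite. We assume a classical measured system with finitely many states and a finite-dimensional Markovian memory with local detailed balance. Our lower bounds then hold for any size and structure of the memory, with or without quantum coherence, and for any duration. Classical memories suffice for the corresponding upper bounds.

We describe the memory M as in Ref.~\cite{SU}. Its Hilbert space is $\bigoplus_k \textbf H^{\rm M}_k$, where $k$ labels the outcomes, and its Hamiltonian at rest is $\hat H^{\rm M}=\bigoplus_k\hat H^{\rm M}_k$. Let $\rho^{\rm M}_{k,\rm can}$ and $F_k^{\rm M}$ be the canonical state and free energy of block $k$ at the bath temperature $T=1/k_{\rm B}\beta$. The memory starts in the standard state $\rho^{\rm M}_{0,\rm can}$. The system S is in state $x$ with probability $\pi_x>0$, and stays there during the measurement.

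Given $x$, the memory evolves for $0\le t\le\tau$ according to
\begin{gather}
\dot\rho_x=-i[\hat H(t),\rho_x]+\sum_j g_j^x(t)\,\mathcal D_j\rho_x ,
\label{master}\\
\mathcal D_j\equiv e^{\beta\omega_j}\mathcal D[L_j]+\mathcal D[L_j^\dagger],\nonumber
\end{gather}
where $\mathcal D[L]\rho\equiv L\rho L^\dagger-\{L^\dagger L,\rho\}/2$ and $\hat H(0)=\hat H(\tau)=\hat H^{\rm M}$. The jump $L_j$ releases heat $\omega_j$ to the bath, and $L_j^\dagger$ is its reverse. The sum is finite, and $\hat H$, $L_j$, $\omega_j$, and $g_j^x\ge0$ are arbitrary bounded, piecewise continuous functions of time. Classical jump processes are the case $L_j=|y'\rangle\langle y|$ with $\hat H$ diagonal.

We say that the measurement is \emph{kinetic with selectivity} $\kappa>1$ if only the factors $g_j^x$ depend on $x$, and
\begin{equation}
g_j^x(t)\le\kappa\, g_j^{x'}(t)\quad\text{for all } j,t,x,x'.
\label{select}
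\end{equation}
For activated transitions, this means that S shifts each barrier by at most $\kT\ln\kappa$. We make this assumption throughout.

At time $\tau$, M is found in block $k$ with conditional probability $p(k|x)$. We call the joint distribution $\pi_xp(k|x)$ the statistics of the measurement. Let $I$ be its mutual information, $p_k$ the probability of outcome $k$, $H\equiv-\sum_kp_k\ln p_k$, and $\Delta F^{\rm M}\equiv\sum_kp_kF_k^{\rm M}-F_0^{\rm M}$. Given $x$, the heat released is
\begin{equation*}
Q_x\equiv\int_0^\tau\! dt\sum_j g_j^x\omega_j\,
\tr[\rho_x(e^{\beta\omega_j}L_j^\dagger L_j-L_jL_j^\dagger)].
\end{equation*}
The work is the mean energy gained by M and the bath,
\begin{equation*}
\Wm\equiv\sum_x\pi_x\{\tr[\hat H^{\rm M}(\rho_x(\tau)-\rho^{\rm M}_{0,\rm can})]+Q_x\},
\end{equation*}
so that any work supplied by a chemical fuel is included. We also define the entropy production $\Sigma_x\equiv S(\rho_x(\tau))-S(\rho_x(0))+\beta Q_x$, where $S$ is the von Neumann entropy, and its mean $\Sigma\equiv\sum_x\pi_x\Sigma_x$.

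Erasure resets M from $\sum_kp_k\rho^{\rm M}_{k,\rm can}$ to the standard block, with S detached. It requires~\cite{SU}
\begin{equation}
\We\ge\kT H-\Delta F^{\rm M}.
\label{eras}
\end{equation}
Equality is approached, with vanishing reset error, by shifting the block energies until the state is canonical and then slowly raising all blocks with $k\ne0$. In the upper bounds below, $\We$ denotes this limiting value.

Our first main result is that every kinetic measurement satisfies
\begin{equation}
\Wm+\We\ge\gamma\,\kT I,\qquad
\gamma\equiv\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2 .
\label{first}
\end{equation}
The proofs of this and the following results come after their discussion. Inequality~(\ref{first}) is nearly attainable for every measurement. Given any statistics with mutual information $I$ and any $0<\epsilon\le1/2$, there is a classical memory of selectivity $\kappa$ that reproduces them within total variation distance $\epsilon$ and has
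\begin{equation}
\frac{\Wm+\We}{\kT}\le\gamma\Big[I+\ln(I+1)+\ln\frac1\epsilon+4\Big].
\label{upper}
\end{equation}
Thus $\gamma\kT$ is the exact price of one nat when $I$ is large at fixed $\epsilon$, and no larger constant is possible in (\ref{first}). Whenever we prescribe statistics, we label the outcomes by $k\ge1$ and keep $k=0$ as a blank.

We next let S have two states, $x=0,1$, in which case the cost can be found exactly. We write $\bar w\equiv1-w$ and
\begin{equation*}
c\equiv\frac{\kappa+1}{2\sqrt\kappa},\quad
s\equiv\frac{\kappa-1}{2\sqrt\kappa},\quad
R(w)\equiv\sqrt{1+4s^2w\bar w},
\end{equation*}
so that $c^2-s^2=1$, $R\le c$, and $\gamma=(c+1)/(c-1)=(c+1)^2/s^2$. With $m\equiv2w-1$, define
\begin{align}
V(w)\equiv{}& w\ln w+\bar w\ln\bar w-\artanh\frac1R\nonumber\\
&+\frac1{s^2}\Big[m\artanh m+c^2m\artanh\frac mR-R\Big].
\label{V}
\end{align}
This function is symmetric about $1/2$ and tends to $+\infty$ at $0$ and $1$. Using $dR/dm=-s^2m/R$ and $d\artanh(m/R)/dm=1/[R(1-m^2)]$, one finds
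\begin{equation}
V''(w)=\frac{(1+R)^2}{4s^2w^2\bar w^2}
=\frac1{w\bar w}+\frac{1+R}{2s^2w^2\bar w^2}.
\label{V2}
\end{equation}
Let $w_k$ be the probability of $x=1$ given outcome $k$. Our second main result is
\begin{equation}
\Wm+\We\ge\kT\Big[\sum_kp_kV(w_k)-V(\pi_1)\Big].
\label{second}
\end{equation}
Moreover, for any prescribed statistics with $0<w_k<1$, there is a sequence of classical memories of selectivity $\kappa$ whose statistics converge to the prescribed ones and whose work converges to the right-hand side. In this sense (\ref{second}) is the minimal cost, and quantum coherence in the memory does not lower it.

For example, suppose that an unbiased bit must be read with error probability at most $\epsilon<1/2$. By the symmetry and convexity of $V$, the minimal cost is $\kT[V(\epsilon)-V(1/2)]$. As $\epsilon\to0$, Eq.~(\ref{V}) gives
\begin{align}
V(\epsilon)-V(1/2)={}&\ln2+\frac{4\kappa}{(\kappa-1)^2}\ln\frac1{c\epsilon}\nonumber\\
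&+\frac1{c+1}+\ln\frac{c+1}c+o(1).
\label{bit}
\end{align}
Inequality~(\ref{SU}) accounts only for the first term. For $\kappa=10$ and $\epsilon=10^{-3}$, it requires $0.69\,\kT$, whereas the minimal cost is $4.6\,\kT$. At fixed $\epsilon$, the two agree in the limit $\kappa\to\infty$.

These bounds limit the efficiency of Maxwell's demon. Feedback based on the outcome extracts at most $\kT I$ beyond the decrease in the free energy of S~\cite{SU08}. By (\ref{first}), a demon that measures kinetically recovers in this way at most the fraction $1/\gamma$ of the work spent on its memory, or $27\%$ for $\kappa=10$. The constructions below allow arbitrary $F_k^{\rm M}$, so an asymmetric memory can still move work between the two stages. It cannot remove the excess over $\kT I$, which is dissipated during the measurement.

We now construct memories that reach (\ref{upper}) and (\ref{second}). They consist of classical levels $y$, of which only two are connected at any time, and $\omega_j$ is the energy difference between these two. The block $\textbf H_0^{\rm M}$ consists of the initial level alone. Suppose that the protocol ends in level $y$ with probability $q_y>0$, and that an outcome $k$ has been assigned to each level. We take the energy of $y$ in $\hat H^{\rm M}$ to be $F_k^{\rm M}-\kT\ln(q_y/p_k)$. The switching between these energies and those used in the protocol is done while all rates vanish. The mean final state is then $\sum_kp_k\rho^{\rm M}_{k,\rm can}$, and the definitions, with equality in (\ref{eras}), give
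\begin{equation}
\beta(\Wm+\We)=\Sigma+I(x:y)\equiv C,
\label{C}
\end{equation}
where $I(x:y)$ is the mutual information between S and the level. It suffices to follow the increments of $C$.

Each step connects an occupied level $y$ to an empty one. Given $x$, the fraction $f$ of their population that is in the new level obeys $\dot f=g^x(\phi-f)$, where the equilibrium fraction $\phi(t)\in(0,1)$ is set by the energies. Per unit population, entropy is produced at the rate $\dot f[\lambda(\phi)-\lambda(f)]$, with $\lambda(f)\equiv\ln[f/(1-f)]$.

A \emph{neutral step} uses the same large $g$ for all $x$, and $\phi=\alpha(t+1/g)$ for $0\le t\le1$. Then $f=\alpha t$. Any fraction $\alpha\in(0,1)$ is thus transferred with no change in $I(x:y)$, and the entropy production tends to zero as $g\to\infty$. We always begin with a neutral step that leaves an arbitrarily small probability in the blank level.

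Let $\mathcal A$ be a set of values of $x$ that has conditional probability $w$ in level $y$. A \emph{selective step} divides $y$ into two levels of probability $q_y/2$ each, in which $\mathcal A$ has conditional probabilities $w\pm\delta$. The conditional distributions within $\mathcal A$ and within its complement do not change. We claim that this can be done with
\begin{equation}
\Delta C=\tfrac12\,q_yV''(w)\,\delta^2\,[1+O(\delta)],
\label{step}
\end{equation}
uniformly for $w$ in compact subsets of $(0,1)$.

To see this, first transfer a fraction $\alpha$ by a neutral step. Then set $g^x=\kappa$ on $\mathcal A$ and $g^x=1$ elsewhere. For the drive $\phi=\alpha+\xi$ with $\xi=\xi_0e^{\nu t}$ and $\nu>0$, an exact solution is
\begin{equation}
f_g=\alpha+\frac{g}{g+\nu}\,\xi\qquad(g=\kappa,1).
\label{fg}
\end{equation}
Its initial values are reached by holding $\phi-\alpha$ at a suitable constant of order $\xi_0$ for a time $t_0$ such that $(1-e^{-\kappa t_0})/(1-e^{-t_0})=\kappa(1+\nu)/(\kappa+\nu)$. Such a $t_0$ exists, because the right-hand side lies in $(1,\kappa)$. This preparation produces entropy $O(\xi_0^2)$, and we take $\xi_0=\delta^2$.

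The required final values are $f_\kappa=(w+\delta)/(2w)$ and $f_1=(\bar w-\delta)/(2\bar w)$. By Eq.~(\ref{fg}), they fix $\alpha=1/2+O(\delta)$ and the final amplitude
\begin{equation*}
\xi_1=\frac{(\kappa+\nu)(1+\nu)\,\delta}{2\nu(\kappa-1)w\bar w}.
\end{equation*}
Since $\lambda'=4+O(\delta)$ during the drive, the entropy produced per unit population is $2g\nu\xi_1^2/(g+\nu)^2$, up to a factor $1+O(\delta)$. Its average with weights $w$ and $\bar w$ is
\begin{equation}
\frac{\delta^2}{2w^2\bar w^2}\cdot
\frac{w\kappa(1+\nu)^2+\bar w(\kappa+\nu)^2}{\nu(\kappa-1)^2}.
\label{local}
\end{equation}
We choose $\nu^2=\kappa(w+\kappa\bar w)/(\kappa w+\bar w)$. Because $(w+\kappa\bar w)(\kappa w+\bar w)=\kappa R^2$, the second factor becomes $(1+R)/(2s^2)$. Meanwhile $I(x:y)$ increases by $q_y\delta^2[1+O(\delta)]/(2w\bar w)$. Together with Eq.~(\ref{V2}), this proves Eq.~(\ref{step}).

To attain (\ref{second}), we let the conditional probability of $x=1$ perform a random walk, as in sequential testing~\cite{MS}. The prescribed $\{p_k\}$ satisfies $\sum_kp_kw_k=\pi_1$. It is therefore a mixture of distributions with the same mean, each supported either on one outcome with $w_k=\pi_1$ or on two outcomes with $w_k<\pi_1<w_{k'}$. Neutral steps create one branch for each term. A branch of the first kind is assigned to its outcome at once. In a branch of the second kind, we repeat selective steps with $\mathcal A=\{1\}$ until $w$ leaves $(w_k,w_{k'})$, and assign $k$ or $k'$ according to the side of exit. After finitely many rounds, the unfinished levels have total probability below $\delta$, and we assign them arbitrarily.

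By Eq.~(\ref{step}), each selective step increases $C$ by $1+O(\delta)$ times the increase in the mean of $V(w)$. The walk preserves the mean of $w$ and overshoots by at most $\delta$. Hence, as $\delta\to0$, the statistics converge to the prescribed ones and $C\to\sum_kp_kV(w_k)-V(\pi_1)$.

To attain (\ref{upper}), we use the strong functional representation lemma~\cite{LEG}. It provides a finite random variable $z$, independent of $x$, and a function $K(x,z)$ such that $(x,K)$ has the prescribed statistics and
\begin{equation}
H(K|z)\le I+\ln(I+1)+4.
\label{sfrl}
\end{equation}
(The original statement has the same form in bits, and implies this one.) We generate $z$ by neutral steps. In each branch we then determine $K$ by repeated balanced questions, an idea from feedback coding~\cite{Horstein}.

Let $u_k$ be the conditional probability of $K=k$ in a given level. If some $u_k\ge1-\epsilon$, we stop and assign that outcome. Otherwise we divide the outcomes into two sets whose weights $w\ge\bar w$ are as nearly equal as possible. We apply a selective step in which $\mathcal A$ consists of the $x$ with $K(x,z)$ in the heavier set. Every nonzero $u_k$ in that set is at least $m=w-\bar w$, since otherwise moving $k$ would improve the balance. In particular $w<1-\epsilon/2$, so Eq.~(\ref{step}) applies uniformly.

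Consider the quantity
\begin{equation*}
\Psi\equiv\sum_ku_k\ln u_k-\sum_k\ln(1-u_k).
\end{equation*}
The step multiplies $u_k$ by $1\pm\delta/w$ in the heavier set and by $1\mp\delta/\bar w$ in the other. On average, the first sum increases by at least $\delta^2/(2w\bar w)$. By convexity, no term $-\ln(1-u_k)$ decreases on average, and one with $u_k\ge m$ in the heavier set increases by at least
\begin{equation*}
\frac{u_k^2\delta^2}{2w^2(1-u_k)^2}\ge\frac{m^2\delta^2}{8w^2\bar w^2}.
\end{equation*}
Since $m^2+4w\bar w=1$, the mean increase of $\Psi$ is at least $\delta^2/(8w^2\bar w^2)$. On the other hand, $R\le c$ gives $V''\le\gamma/(4w^2\bar w^2)$. Thus $C$ grows by at most $\gamma[1+O(\delta)]$ times the growth in the mean of $\Psi$.

At the start of a branch, $\Psi\ge1+\sum_ku_k\ln u_k$. After any step, all $u_k\le1-\epsilon+\delta$. Under this constraint the convex function $-\sum_k\ln(1-u_k)$ is largest at $(1-\epsilon+\delta,\epsilon-\delta,0,\dots)$, so $\Psi\le\ln[2/(\epsilon-\delta)]$. It follows that the mean number of steps is finite, and that
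\begin{equation*}
C\le\gamma[1+O(\delta)]\Big[H(K|z)+\ln\frac2{\epsilon-\delta}-1\Big].
\end{equation*}
We stop after finitely many rounds, leaving an arbitrarily small unfinished probability. Since $\ln2<1$, we can slightly reduce $\epsilon$ in the stopping rule and take $\delta$ small, so that the recorded outcome differs from $K$ with probability at most $\epsilon$ while $C\le\gamma[H(K|z)+\ln(1/\epsilon)]$. Inequality~(\ref{sfrl}) now gives (\ref{upper}).

We turn to the proofs of the lower bounds. Let $D(\rho\|\sigma)\equiv\tr[\rho(\ln\rho-\ln\sigma)]$. Klein's inequality $D(\rho_x(\tau)\|\sum_kp(k|x)\rho^{\rm M}_{k,\rm can})\ge0$, averaged over $x$, reads $\beta(\Wm-\Delta F^{\rm M})\ge\Sigma+I-H$. With (\ref{eras}), we obtain
\begin{equation}
\beta(\Wm+\We)\ge I+\Sigma.
\label{balance}
\end{equation}
It remains to bound $\Sigma$ from below by a quantity that contains neither the rates nor the duration.

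Let $\rho$ and $\sigma$ be positive definite operators, not necessarily normalized. Put $A_w\equiv\bar w\rho-w\sigma$, and let $\Pi_w$ project onto its positive spectral subspace. With $(a)_+\equiv\max(a,0)$, define
\begin{equation*}
\Delta_w\equiv\tr(\Pi_wA_w)-(\tr A_w)_+,\quad
\Phi_h\equiv\int_0^1\frac{h(w)\Delta_w}{w^2\bar w^2}\,dw,
\end{equation*}
where $h\ge0$ is continuous on $(0,1)$. The function $\Delta_w$ is nonnegative and vanishes near both endpoints. Up to parametrization, the $\Phi_h$ are the quantum $f$-divergences of Hirche and Tomamichel~\cite{HT}. We use Frenkel's integral formula~\cite{Frenkel}, which in this notation states that
\begin{equation}
D(\rho\|\sigma)=(\tr\rho)\ln\frac{\tr\rho}{\tr\sigma}+\int_0^1\frac{\Delta_w}{w\bar w^2}\,dw .
\label{Frenkel}
\end{equation}

Both lower bounds follow from one lemma. Let $\rho(t)$ and $\sigma(t)$ be positive definite solutions of Eq.~(\ref{master}), with factors $g_j$ and $g_j'$ such that $g_j\le\kappa g'_j$ and $g_j'\le\kappa g_j$. Let $\dot\Sigma_\rho$ and $\dot\Sigma_\sigma$ be their entropy production rates, which scale linearly with the normalization. If the constants $\mu,\mu'\ge0$ satisfy
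\begin{equation}
(\mu w+h)(\mu'\bar w+h)\ge c^2h^2\quad(0<w<1),
\label{cond}
\end{equation}
then the lemma asserts that
\begin{equation}
\dot\Phi_h\le\mu\dot\Sigma_\rho+\mu'\dot\Sigma_\sigma .
\label{lemma}
\end{equation}

To prove it, we first decompose the entropy production over the thresholds $w$. The operator $A_w$ is invertible for all but finitely many $w$. Near an invertible Hermitian operator, the sum of the positive eigenvalues is a smooth convex function whose gradient is the positive spectral projection. Its Hessian at $A_w$ is therefore a symmetric, positive semidefinite form $\langle\cdot,\cdot\rangle_w$ on Hermitian operators. Let $\partial\equiv i[\Lambda,\cdot\,]$ for a Hermitian $\Lambda$. Functions of an operator are covariant under unitary conjugation, which has two consequences. First,
\begin{equation}
\tr(O\,\partial\Pi_w)=\langle O,\partial A_w\rangle_w
\label{cov}
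\end{equation}
for every Hermitian $O$. Second, $\tr(\partial\rho\,\partial\ln\rho)$ is the second derivative of $D(\rho+\eta\,\partial\rho\|\sigma)$ at $\eta=0$.

We replace $\rho$ by $\rho+\eta\,\partial\rho$ in Eq.~(\ref{Frenkel}) and take symmetric second difference quotients in $\eta$. The traces do not change, because $\tr\,\partial\rho=0$. The quotients of $\Delta_w$ are nonnegative by convexity, and they converge to $\bar w^2\langle\partial\rho,\partial\rho\rangle_w$ for almost every $w$. Fatou's lemma gives the first of the inequalities
\begin{equation}
\begin{split}
\tr(\partial\rho\,\partial\ln\rho)&\ge\int_0^1\langle\partial\rho,\partial\rho\rangle_w\frac{dw}{w},\\
\tr(\partial\sigma\,\partial\ln\sigma)&\ge\int_0^1\langle\partial\sigma,\partial\sigma\rangle_w\frac{dw}{\bar w}.
\end{split}
\label{layers}
\end{equation}
The second follows by exchanging $(\rho,w)$ with $(\sigma,\bar w)$, which reverses the sign of $A_w$ and preserves the Hessian.

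We next differentiate $\Phi_h$ in time. Locally in $t$, the function $\Delta_w$ is uniformly Lipschitz and is supported in a fixed compact subinterval of $(0,1)$. We may therefore differentiate under the integral, with $\dot\Delta_w=\tr(\Pi_w\dot A_w)$ for almost every $w$. The common Hamiltonian contributes to neither side of (\ref{lemma}), and both sides are sums over $j$. We fix one $j$ and drop the index.

On two copies of the Hilbert space, define
\begin{equation*}
\tilde\rho\equiv\begin{pmatrix}e^{\beta\omega}\rho&0\\0&\rho\end{pmatrix},\qquad
\Lambda\equiv\frac1{\sqrt2}\begin{pmatrix}0&L^\dagger\\L&0\end{pmatrix},
\end{equation*}
and define $\tilde\sigma$ in the same way. The diagonal blocks of $\partial^2\tilde\rho$ are $L^\dagger\rho L-e^{\beta\omega}\{L^\dagger L,\rho\}/2$ and $e^{\beta\omega}L\rho L^\dagger-\{LL^\dagger,\rho\}/2$, and their sum is $\mathcal D\rho$. Hence
\begin{equation}
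\tr(O\,\mathcal D\rho)=-\tr[\partial(O\oplus O)\,\partial\tilde\rho].
\label{parts}
\end{equation}
Since $\ln\tilde\rho=(\beta\omega+\ln\rho)\oplus\ln\rho$, the same computation gives
\begin{align*}
\tr(\partial\tilde\rho\,\partial\ln\tilde\rho)={}&-\tr(\ln\rho\;\mathcal D\rho)\\
&+\beta\omega\,\tr[\rho(e^{\beta\omega}L^\dagger L-LL^\dagger)].
\end{align*}
Multiplied by $g$, this is the contribution of the jump to $\dot\Sigma_\rho$. (Such commutator forms of the entropy production are familiar from Ref.~\cite{CM}.)

Because $\omega$ is the same for $\rho$ and $\sigma$, the positive spectral projection of $\bar w\tilde\rho-w\tilde\sigma$ is $\Pi_w\oplus\Pi_w$. We now use the form $\langle\cdot,\cdot\rangle_w$ of the pair $(\tilde\rho,\tilde\sigma)$, and put $U\equiv\partial\tilde\rho/w$ and $U'\equiv\partial\tilde\sigma/\bar w$. By Eqs.~(\ref{cov}) and (\ref{parts}), the contribution to $\dot\Delta_w$ is
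\begin{equation*}
-w^2\bar w^2\,\langle U-U',\,gU-g'U'\rangle_w .
\end{equation*}
By (\ref{layers}), the contribution to $\mu\dot\Sigma_\rho+\mu'\dot\Sigma_\sigma-\dot\Phi_h$ is then at least the integral over $w$ of
\begin{align*}
&g(\mu w+h)\langle U,U\rangle_w+g'(\mu'\bar w+h)\langle U',U'\rangle_w\\
&\qquad-(g+g')\,h\,\langle U,U'\rangle_w .
\end{align*}
The bound on the selectivity implies $g+g'\le2c\sqrt{gg'}$. This expression is therefore nonnegative, by (\ref{cond}) and the Cauchy--Schwarz inequality. The lemma is proved.

In applying the lemma, we first mix the initial state with a small amount of the maximally mixed state. The solutions then stay positive definite, since they dominate their invertible no-jump parts. The final states and the $\Sigma_x$ depend continuously on the initial state. The bounds below therefore survive the removal of the admixture, by the lower semicontinuity of $D$ and by Fatou's lemma.

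To prove (\ref{first}), take $h=w$, $\mu=s^2$, and $\mu'=0$, which satisfy (\ref{cond}) with equality. For normalized states, $\Phi_h=D(\rho\|\sigma)$ by Eq.~(\ref{Frenkel}). If $\rho(0)=\sigma(0)$, integrating (\ref{lemma}) yields
\begin{equation}
D(\rho(\tau)\|\sigma(\tau))\le\frac{(\kappa-1)^2}{4\kappa}\,\Sigma_\rho .
\label{KL}
\end{equation}
Let $\sigma$ evolve with $g_j'\equiv\sqrt\kappa\,\min_xg_j^x$. These factors are within a factor $\sqrt\kappa$ of every $g_j^x$. Inequality~(\ref{KL}), with $\sqrt\kappa$ in place of $\kappa$, thus gives $D(\rho_x(\tau)\|\sigma(\tau))\le(c-1)\Sigma_x/2$. By the monotonicity of the relative entropy under the readout,
\begin{equation*}
I\le\sum_x\pi_xD(\rho_x(\tau)\|\sigma(\tau))\le\frac{c-1}2\,\Sigma .
\end{equation*}
Since $1+2/(c-1)=\gamma$, inequality~(\ref{balance}) gives (\ref{first}).

To prove (\ref{second}), take $\rho=\pi_1\rho_1$, $\sigma=\pi_0\rho_0$, $\mu=\mu'=1$, and $h=(1+R)/(2s^2)$. Then $s^2h^2=h+w\bar w$, which is (\ref{cond}) with equality. Initially $A_w$ is $\pi_1-w$ times a state, so that $\Phi_h(0)=0$, and hence $\Sigma\ge\Phi_h(\tau)$. At time $\tau$, the trace of $A_w$ over block $k$ is $p_k(w_k-w)$. Since $\Pi_w$ maximizes $\tr(\Pi A_w)$ among projections $\Pi$,
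\begin{equation*}
\Delta_w\ge d(w)\equiv\sum_kp_k(w_k-w)_+-(\pi_1-w)_+\ge0 .
\end{equation*}
Taylor's formula gives $\int_0^1G''(w)d(w)\,dw=\sum_kp_kG(w_k)-G(\pi_1)$ for every smooth convex $G$ on $(0,1)$. In particular, $I=\int_0^1d(w)\,dw/(w\bar w)$. By Eq.~(\ref{V2}), it follows that $I+\Sigma\ge\int_0^1V''(w)d(w)\,dw$. With (\ref{balance}), this proves (\ref{second}).

Brillouin argued from an optical model that observation must dissipate energy, and more of it for higher reliability~\cite{Brillouin}. Bennett showed that this is not so in general~\cite{Bennett}, and Sagawa and Ueda identified the cost that always remains~\cite{SU}. Discrimination by barriers has been studied separately, in copying and proofreading~\cite{Bennett79,SP,Kinetic} and in stochastic classifiers~\cite{AE}. For classical jump processes, dissipation is known to bound the linear response to kinetic perturbations~\cite{PAE,Kwon}. Inequality~(\ref{KL}) is a counterpart for the final state that holds for finite perturbations and for quantum dynamics; its analogue for diffusions follows from the entropy estimate of Ref.~\cite{BRS}.

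The constants found here also have antecedents. As $\kappa\to1$, $s^2V$ tends, up to a constant, to $(2w-1)\ln(w/\bar w)$, the Dirac--Peierls value function of isotope separation~\cite{Cohen}. The minimization of (\ref{local}) parallels that of the loss in one stage of membrane separation~\cite{XA}, and $1/\gamma$ is the Kedem--Caplan maximal efficiency for the degree of coupling $(\kappa-1)/(\kappa+1)$~\cite{KC}. What we have shown is that no Markovian network, driving protocol, or quantum coherence improves on these single-stage values, and that they determine the cost of a whole measurement. For systems with more than two states, the gap between (\ref{first}) and (\ref{upper}) remains open. For a bit measured kinetically, Eq.~(\ref{bit}) recovers Brillouin's conclusion with the exact coefficient.

\begin{thebibliography}{99}
\bibitem{Frenkel} P. E. Frenkel, Quantum \textbf{7}, 1102 (2023). The formula there is $D(\rho\|\sigma)=\tr(\rho-\sigma)+\int_{-\infty}^\infty\tr[(1-t)\rho+t\sigma]_-\,dt/[|t|(t-1)^2]$, where $[\cdot]_-$ is the negative part. Equation~(\ref{Frenkel}) follows by setting $t=w/(2w-1)$ and subtracting the same formula for the scalars $\tr\rho$ and $\tr\sigma$.
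\end{thebibliography}

\end{document}
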